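# Momentum via Jittered Averaging: Step Size Limits and the Cost of Gradual Schedules in Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

On quadratics, momentum $1-c$ allows an effective step size of order $1/(cL)$. On general $L$-smooth non-convex functions, known guarantees stop at order $1/L$, as they do without momentum. We ask how much of this gap can be recovered by varying the hyper-parameters of the stochastic primal averaging (SPA) form from step to step. If they stay within a small relative distance $w$ of their nominal values, the largest safe step size is $\Theta((1+w/\sqrt c)/L)$. A random schedule drawn in advance attains this value. Above it, a single function makes every such schedule diverge, including adaptive ones. We also show that momentum enlarges the step size by an unbounded factor if and only if the relative change allowed per step is much larger than $c$.

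## 1 Introduction

On quadratics, the heavy ball method of Polyak (1964) is stable at far larger effective step sizes than gradient descent. Defazio (2020) studies its stochastic version, SGD with momentum (SGD+M), on non-convex functions. He uses the SPA form, which has a step size $\eta$ and an averaging weight $c$. His Section 6 makes two statements. The first is that constant hyper-parameters are admissible when
$$\eta L\le \frac{2-c}{c(1-c)}.\tag{1}$$
The second is that hyper-parameters should change gradually, since his Lyapunov step tolerates only a relative change of order $c$ per iteration.

The range (1) contains an algebraic slip. The coefficient that must be non-positive is a positive multiple of $\eta L(1-c)-c(2-c)$, which gives a limit smaller by a factor $c^2$. The two statements nevertheless raise a question. *Can momentum safely support $\eta L\gg1$ on non-convex functions, and how much must the hyper-parameters move for it to do so?* We determine the required amplitude up to universal constants, and show that large steps are incompatible with gradual schedules.

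For constant parameters and exact gradients, the classical safe range is $\eta L<2$ (Zavriev and Kostyuk, 1993; Ochs et al., 2014). Stochastic analyses such as that of Liu et al. (2020) also require $\eta L=O(1)$. Lessard et al. (2016) and Goujaud et al. (2025) show that constant parameters can cycle even on strongly convex functions. Ma and Zhang (2026) rule out Nesterov's rate for predetermined schedules with momentum below one. Their hard function is built after the schedule is fixed, so it does not cover random or adaptive schedules.

Evaluating a gradient at a random point of a segment gives an unbiased estimate of the change in function value. This idea is used by Zhang et al. (2020) and Cutkosky et al. (2023), and Zhang and Cutkosky (2024) combine a version of it with SGD+M. Their non-smooth guarantees depend on a global gradient bound and use step sizes that shrink with the target accuracy.

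The closest work is that of He and Zhang (2026). They accelerate the heavy ball method to $O(T^{-3/2})$ on smooth convex functions by randomizing the times at which gradients are evaluated, and their momentum coefficients can be arbitrarily large. The idea of a randomized clock for this method is theirs. At constant $w$ and $c\approx1/T$, our step size corresponds to their rate. We remove convexity, allow gradient noise, and find the sharp dependence on the amplitude of the randomization, with a converse for all schedules.

## 2 Schedules for the averaging form

Throughout, $f$ is defined on a real Hilbert space, has an $L$-Lipschitz gradient, and has infimum $f_*>-\infty$. We write $\Delta=f(x_0)-f_*$. The SPA form starts from $z_0=x_0$ and iterates
$$z_{k+1}=z_k-\eta_k\nabla f(x_k,\xi_k),\qquad x_{k+1}=(1-c_{k+1})x_k+c_{k+1}z_{k+1}.$$
This is SGD+M with learning rate $\eta_kc_{k+1}$ and momentum $(1-c_k)\eta_{k-1}/\eta_k$ (Defazio, 2020, Theorem 1). The samples $\xi_k$ are independent, and the stochastic gradients are unbiased with variance at most $\sigma^2$.

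A *schedule around* $(\eta,c)$ is any rule that keeps $\eta_k/\eta$ and $c_k/c$ in $[1/2,2]$. It may be random, and it may depend on the iterates or on $f$. We use three terms.

- It has **amplitude** $w$ if $\eta_k/\eta$ and $c_k/c$ always lie in $[1-w,1+w]$.
- It has **rate** $r$ if $\eta_{k+1}/\eta_k$ and $c_{k+1}/c_k$ always lie in $[1-r,1+r]$.
- It is **safe** if, with exact gradients, $\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\to0$ for every $f$ as above and every $x_0$.

Let $\eta_{\rm amp}(c,w)$ be the supremum of the $\eta$ for which some schedule around $(\eta,c)$ of amplitude $w$ is safe. Define $\eta_{\rm rate}(c,r)$ in the same way for rate $r$.

**Theorem 1.** *There are universal constants $\varepsilon,K>0$ such that, for $0<c\le\varepsilon$ and $0\le w,r\le\varepsilon$,*
$$\varepsilon\Big(1+\frac w{\sqrt c}\Big)\le L\,\eta_{\rm amp}(c,w)\le K\Big(1+\frac w{\sqrt c}\Big),\tag{2}$$
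$$\varepsilon\Big(1+\sqrt{\frac rc}\Big)\le L\,\eta_{\rm rate}(c,r)\le K\Big(1+\frac rc\Big).\tag{3}$$

The left inequalities follow from Theorem 2 together with the classical range $\eta L<2$. The right inequalities follow from Theorem 4. All proofs are in the appendix, and $C$ denotes a universal constant that may change between occurrences.

## 3 Lyapunov analysis

We view SPA as a process in continuous time. The point $x$ relaxes toward $z$ at a constant rate, and $z$ jumps whenever a gradient is sampled. Our schedule makes the sampling times nearly equally spaced, with a phase that drifts at random.

### 3.1 The jittered schedule

Fix $0<w\le1/2$ and let $N=4/w$. Draw fair bits $B_j$ for $j\ge-1$, and uniform variables $U_j,\theta_j\in[0,1]$ for $j\ge0$. All are independent of each other and of the $\xi_k$.

Let $\omega(u)=3u^2-2u^3$ on $[0,1]$, extended by $0$ on the left and $1$ on the right. Define
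$$\tau_j=2N(4j+2B_{j-1}+B_j+U_j),\qquad \varphi(t)=t+\sum_{j\ge0}\theta_j\,\omega\Big(\frac{t-\tau_j}N\Big).$$
The sampling times are $t_k=\varphi^{-1}(k)$, with gaps $b_k=t_k-t_{k-1}$. The schedule is
$$\eta_k=\eta\,\frac{b_k+b_{k+1}}2,\qquad c_k=1-(1-c)^{b_k}.\tag{4}$$

**Theorem 2.** *The schedule (4) has amplitude $w$ and rate $w^2$. There is a universal $a>0$ such that, if $1\le\eta L\le aw/\sqrt c$, then for all $T\ge1/c$,*
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|^2\le C\Big(\frac{L\Delta}{cT}+\frac{\eta L\sigma^2}w\Big),$$
$$\frac1T\sum_{k<T}\mathbb E\Big\|\frac{x_{k+1}-x_k}\eta\Big\|^2\le C\Big(\frac\Delta{\eta T}+\frac{c\sigma^2}w\Big).$$

The first bound gives safety. The second shows what the larger step buys: $(x_k-x_{k+1})/\eta$ is essentially a moving average of recent gradients, and its bound improves in proportion to $\eta$.

### 3.2 The Lyapunov step

By rescaling we may take $L=1$. Put $\lambda=-\log(1-c)$ and $h=\sqrt{\eta\lambda}$. On $[t_k,t_{k+1}]$ define
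$$X(t)=z_{k+1}+e^{-\lambda(t-t_k)}(x_k-z_{k+1}),\qquad q(t)=\tfrac12(t-t_k)(t_{k+1}-t),$$
with $X(t)=x_0$ for $t\le0$. The path $X$ passes through the iterates and has a corner at each one. We remove the corners by setting
$$Y=X+h^2q\,\nabla f(Y),\qquad G=\nabla f(Y),\qquad P=\dot X/h+h\dot q\,G.$$
Our Lyapunov function is
$$\Lambda=f(Y)-f_*+\frac12\|P\|^2-\frac{q_*h^2}2\|G\|^2+\frac\lambda{8h}\langle P,G\rangle,$$
where $q_*\in[0,1/8]$ is the mean of $q$ given by Lemma 1. It is a modified energy in the sense of geometric integration (Hairer et al., 2006), but it needs no second derivatives of $f$.

Write $S^2=\|P\|^2+\|G\|^2$. Between sampling times,
$$\dot\Lambda\le-\frac\lambda{10}S^2+R,\qquad R=\big\langle h\dot q\,P+h^2(q-q_*)G,\ \dot G\big\rangle.\tag{5}$$
The step size limit comes from the remainder $R$.

1. Pointwise, $|R|\le Ch^2S^2$. Since $h^2=\eta\lambda$, this alone requires $\eta=O(1)$.
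2. The coefficients $\dot q$ and $q-q_*$ have mean zero given the state $O(1/w)$ steps earlier.
3. The path reacts only weakly to the sampling times during those steps. This leaves a mean remainder of order $h^4S^2/w^2$, which is absorbed when $\eta\lesssim w/\sqrt c$.

## 4 Insight #1: A schedule fixed in advance must be random

If the sampling times are known, the curvature of $f$ can be aligned with $\dot q$ in (5). Varying the hyper-parameters then gains only a constant factor.

**Theorem 3.** *Fix deterministic sequences with $\eta_k>0$ bounded, $c_k\le1$, $\inf_kc_k>0$ and $\liminf_T\frac1T\sum_{k<T}\eta_k>4/L$. There is an $L$-smooth $f:\mathbb R\to\mathbb R$, bounded below, on which SPA with exact gradients has $|f'(x_k)|=1$ for all $k$ and $f(x_k)\to\infty$.*

The proof hides an increase of $f$ between consecutive iterates, a device also used by Drori and Shamir (2020).

## 5 Insight #2: The step size is limited by the amplitude of $c_k$

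For random or adaptive schedules we cannot predict where the iterates will land. The next result does not need to. It treats amplitude and rate together by comparing $c_k$ with a trend $\hat c_k$.

**Theorem 4.** *There are universal constants $a_0,K>0$ with the following property. Let $w,r\ge0$ and $\rho=r+c$ satisfy*
$$w+\sqrt\rho\le a_0,\qquad \eta L\ge K\,\frac{\sqrt\rho\,(w+\sqrt\rho)}c.$$
*There are an $L$-smooth function $f$ on $\ell^2$, bounded below, and a point $x_0$, such that SPA with exact gradients has $f(x_k)\to\infty$ and $\inf_k\|\nabla f(x_k)\|>0$ for all sequences satisfying*
$$\frac{\eta_k}\eta,\ \frac{\hat c_k}c\in\Big[\frac12,2\Big],\qquad \hat c_{k+1}\ge(1-r)\hat c_k,\qquad \Big|\frac{c_k}{\hat c_k}-1\Big|\le w.$$

Taking $r=0$ and $\hat c_k=c$ gives the right side of (2). The step size $\eta_k$ may vary arbitrarily within a factor of two, so it is the averaging weight that has to move. Only finitely many coordinates matter up to any given horizon.

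The idea of the construction is as follows. One coordinate $s$ is coupled to fresh auxiliary coordinates through a force of period $2\pi$ in $s$. They exert a drag on $s$, as in the heat bath model of Zwanzig (1973). If $s$ advances by slightly less than $2\pi$ per step, the sampled force appears to rotate backwards. The drag then points forwards, and it is strong enough to carry the iterates uphill. Related aliasing instabilities are known in plasma simulation (Langdon, 1970).

This effect depends on the length of the steps and not on their phase. A schedule can escape it only by changing that length enough.

## 6 Insight #3: Gradual schedules cannot take large steps

Taking $w=0$ and $\hat c_k=c_k$ in Theorem 4 gives the right side of (3). Taking $w=\sqrt r$ in Theorem 2 gives the left side. Hence, as $c\to0$,
$$L\,\eta_{\rm rate}(c,r)\to\infty\quad\Longleftrightarrow\quad r/c\to\infty.$$
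The rate $r=O(c)$ tolerated by Defazio's analysis is therefore exactly the regime in which momentum has the same step size limit as SGD, up to a constant.

Theorem 4 restricts only decreases of the trend. It thus also covers every non-decreasing $c_k\in[c/2,2c]$, however abrupt.

The changes needed to do better are still small. A step size $\Gamma/L$ with $1\ll\Gamma\ll c^{-1/2}$ requires amplitude of order $\Gamma\sqrt c$, and schedule (4) supplies it at a rate of order $\Gamma^2c$.

## Conclusion

On non-convex problems, the step size that momentum can support is set by the variation of its averaging weight, through the law $\eta L\asymp1+w/\sqrt c$. For the rate of change we have located the threshold $r\asymp c$, but the exponent above it remains open between the two sides of (3). We do not know whether the factor $1/w$ in the noise terms is necessary. Our constants are not optimized, and the results describe scaling as $c\to0$.

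## A Properties of the schedule

Each $\tau_j$ is uniform on $[8Nj,8N(j+1)]$, and
$$\tau_{j+1}-\tau_j=2N(4+B_j+B_{j+1}-2B_{j-1}+U_{j+1}-U_j)\ge2N.$$
The *ramps* $[\tau_j,\tau_j+N]$ are therefore separated by at least $N\ge8$. It follows that $1\le\varphi'\le1+\frac3{2N}$ and that $\varphi'$ is $6/N^2$-Lipschitz. Since $b_k=\int_{k-1}^kdu/\varphi'(\varphi^{-1}(u))$,
$$1-\tfrac38w\le b_k\le1,\qquad|b_{k+1}-b_k|\le\tfrac38w^2.$$

The map $b\mapsto1-(1-c)^b$ is increasing, concave and zero at $0$. Thus $c_k/c\in[b_k,1]$, and $c_{k+1}/c_k$ lies between $1$ and $b_{k+1}/b_k$. This proves the amplitude and rate claims of Theorem 2.

We have $0\le q\le1/8$ and $|\dot q|\le1/2$. Between sampling times $\ddot q=-1$, and at $t_k$ the derivative $\dot q$ jumps by $\eta_k/\eta$. Set $M=18N=72/w$.

**Lemma 1.** *There is a constant $q_*\in[0,1/8]$, depending only on $N$, with the following property. For $s\ge0$, condition on all the $\xi_k$ and on the restriction of $\varphi$ to $(-\infty,s+1]$. Then $q(t)$ has mean $q_*$ for every $t\ge s+M$, and $\dot q(t)$ has mean zero for almost every such $t$.*

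*Proof.* Let $j$ be the least index with $8Nj\ge s+1$. It suffices to condition on the $\xi_k$ and on all schedule variables of index below $j$, since these determine the given restriction of $\varphi$. The variable $\theta_j$ and the pairs $(\tau_i,\theta_i)_{i>j}$ are independent of them.

The value $q(t)$ is a fixed function of the path $u\mapsto\varphi(t+u)\bmod1$ on $[-1,1]$. Because $t-N-1\ge8N(j+1)$, all ramps up to index $j$ end by time $t-1$. At most one later ramp $i$ meets $[t-1,t+1]$. The path is therefore
$$\Theta+u+\theta_i\,\omega\big((t-\tau_i+u)/N\big),$$
with the last term omitted if there is no such ramp.

The offset $\Theta$ contains $\theta_j$ as a summand, so it is uniform modulo $1$ given all other variables. The intervals on which the $\tau_i$, $i>j$, are uniform tile $[8N(j+1),\infty)$. Hence the position $t-\tau_i$ of the ramp that is met has density $1/(8N)$ on $[-1,N+1]$. Its height $\theta_i$ is independent and uniform.

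The conditional law of $q(t)$ thus depends on neither $t$ nor the conditioning. The claim for $\dot q$ follows because its conditional mean integrates to zero over every interval beyond $s+M$. ∎

## B Deriving the Lyapunov step

Replacing $(f,\eta,\sigma)$ by $(f/L,\eta L,\sigma/L)$ gives $L=1$. For small $a$, the assumption $1\le\eta\le aw/\sqrt c$ implies
$$c\le\lambda\le2c,\qquad\lambda\le h^2,\qquad M^2h^4\le Ca^2\lambda,\qquad Mh\le Ca.\tag{6}$$
No constant $C$ below depends on $a$, which we take sufficiently small.

The equation defining $Y$ is a contraction, so $Y$ is well defined and $Y(t_k)=x_k$. Both $Y$ and $G$ are locally Lipschitz, with $\|\dot G\|\le\|\dot Y\|$ almost everywhere. We take $P$ to be left-continuous, so that $P(0)=-\frac h2\nabla f(x_0)$.

Let $\zeta_k=\nabla f(x_k,\xi_k)-\nabla f(x_k)$. At $t_k$ the velocity $\dot X$ jumps by $-\lambda\eta_k(G+\zeta_k)$. In $P$, the jump of $\dot q$ cancels the $G$ part, so $P$ jumps by $-h(\eta_k/\eta)\zeta_k$. Between sampling times $\ddot X=-\lambda\dot X$, and so
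$$\dot Y=hP+h^2q\,\dot G,\qquad\dot P=-hG-\lambda P+h\dot q\,(\dot G+\lambda G).\tag{7}$$
In particular, $\|\dot G\|\le\|\dot Y\|\le2h\|P\|$. From (7) and $\lambda\le h^2$,
$$\frac d{dt}\Big[f(Y)+\frac12\|P\|^2-\frac{q_*h^2}2\|G\|^2\Big]=-\lambda\|P\|^2+\lambda h\dot q\langle P,G\rangle+R,$$
$$\frac1h\frac d{dt}\langle P,G\rangle\le-\|G\|^2+2\|P\|^2+ChS^2.$$
Adding $\lambda/8$ times the second line to the first proves (5).

We record three further facts.

- Since $\|G\|^2\le2(f(Y)-f_*)$, we have $\Lambda\ge(\frac12-Ch)S^2\ge0$.
- Initially, $S(0)^2\le3\Delta$ and $\Lambda(0)\le2\Delta$.
- Given the schedule and the earlier samples, the jump of $\Lambda$ at $t_k$ has mean at most $h^2\sigma^2/2$.

## C Bounding the remainder

For $s\ge0$ let $J=[s,s+2M]$, and define
$$\hat S=\sup_JS,\qquad W=h\,\sup_{t\in J}\Big\|\sum_{s\le t_k<t}\frac{\eta_k}\eta\zeta_k\Big\|.$$
Doob's inequality, applied conditionally on the schedule, gives $\mathbb EW^2\le CMh^2\sigma^2$.

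**Lemma 2.** *We have $\hat S\le2\inf_JS+4W$. Consequently, for either half $I$ of $J$,*
$$\hat S^2\le\frac8M\int_IS^2+32W^2.$$

*Proof.* By (7), $\|\dot P\|+\|\dot G\|\le ChS$ between jumps. Hence $\hat S\le\inf_JS+CMh\hat S+2W$, and $CMh\le1/2$ by (6). ∎

**Lemma 3.** *For $I=[s+M,s+2M]$,*
$$\mathbb E\int_IR\le CM^2h^4\,\mathbb E\int_IS^2+CM^2h^2\sigma^2.$$

*Proof.* We compare with the exact heavy ball flow
$$\dot{\bar Y}=h\bar P,\qquad\dot{\bar P}=-h\bar G-\lambda\bar P,\qquad\bar G=\nabla f(\bar Y),$$
started at time $s$ from $(Y(s),P(s))$. This flow is determined by the variables conditioned on in Lemma 1. The argument of Lemma 2 gives $\|\bar P\|,\|\bar G\|\le2\hat S$ on $J$.

Let $e_Y=\sup_J\|Y-\bar Y\|$ and $e_P=\sup_J\|P-\bar P\|$. Subtracting the flow from (7) and integrating gives
$$e_P\le2M(he_Y+\lambda e_P+Ch^2\hat S)+W,\qquad e_Y\le2M(he_P+Ch^3\hat S).$$
Put $D=Mh^2\hat S+W$. Since $Mh$ is small, these inequalities yield
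$$e_P\le CD,\qquad e_Y\le CMhD.$$

Let $Q=h\dot qP+h^2(q-q_*)G$, and define $\bar Q$ in the same way from $\bar P$ and $\bar G$. Then
$$\int_IR=\int_I\langle\bar Q,\dot{\bar G}\rangle+\int_I\langle Q-\bar Q,\dot G\rangle+\int_I\langle\bar Q,\dot G-\dot{\bar G}\rangle.$$

The first term has expectation zero by Lemma 1 and Fubini's theorem.

The second term is at most $CM\cdot hD\cdot h\hat S$.

For the third term we integrate by parts. The total variation of $\dot q$ on $I$ is at most $CM$, so the supremum and total variation of $\bar Q$ are at most $CMh\hat S$. Since $\|G-\bar G\|\le e_Y$, this term is at most $CM^2h^2\hat SD$.

The last two terms together are therefore at most
$$CM^2h^2\hat S\,(Mh^2\hat S+W)\le C(M^3h^4\hat S^2+MW^2).$$
Apply Lemma 2, use $M^2h^4\le1$, and take expectations. ∎

## D Telescoping and the proof of Theorem 2

The iterates have finite second moments at finite times, so every expectation below is finite.

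On the first interval $[0,M]$ we use the pointwise bound $|R|\le Ch^2S^2$. Together with $\hat S\le2S(0)+4W$ and $Mh^2\le1$, it gives
$$\mathbb E\int_0^MR\le C(\Delta+Mh^2\sigma^2).$$

Let $m=\lceil T/M\rceil$. Since $T\ge1/c\ge M$, we have $mM\le2T$. Integrate (5) over $[0,mM]$, include the at most $2mM$ jumps of $\Lambda$, and apply Lemma 3 to each interval of length $M$ after the first. Using $\Lambda\ge0$,
$$\Big(\frac\lambda{10}-CM^2h^4\Big)\,\mathbb E\int_0^{mM}S^2\le C\Delta+CTMh^2\sigma^2.$$
By (6), the bracket is at least $\lambda/20$ for small $a$. Since $h^2=\eta\lambda$,
$$\frac1T\,\mathbb E\int_0^{mM}S^2\le C\Big(\frac\Delta{cT}+\frac{\eta\sigma^2}w\Big).\tag{8}$$

It remains to return to the iterates. We have $t_T\le mM$ and $\|\nabla f(x_k)\|\le S(t_k)$. Each interval $I$ of length $M$ contains at most $2M$ sampling times. By Lemma 2, their squared gradient norms have expected sum at most $C\,\mathbb E\int_IS^2+CM^2h^2\sigma^2$. Summing over the intervals and using (8) proves the first bound.

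The second bound follows from (8) and
$$\|x_{k+1}-x_k\|^2\le\int_{t_k}^{t_{k+1}}\|\dot Y\|^2\le4\eta\lambda\int_{t_k}^{t_{k+1}}S^2.$$
Undoing the rescaling restores $L$. ∎

## E Divergence examples

### E.1 Proof of Theorem 3

Run SPA from $x_0=0$ with every gradient equal to $-1$. The steps $d_k=x_{k+1}-x_k$ are positive and bounded. Also $0\le z_k-x_k\le\sup_j\eta_j/\inf_jc_j$, so $\liminf x_T/T>4/L$.

Define $f'(x)=-1$ for $x\le0$ and $f'(x)=-1+L\min_k|x-x_k|$ for $x\ge0$. This function is $L$-smooth and produces the same iterates. By Cauchy–Schwarz,
$$f(x_T)-f(0)=\sum_{k<T}\Big(\frac{Ld_k^2}4-d_k\Big)\ge x_T\Big(\frac{Lx_T}{4T}-1\Big)\to\infty.$$
Finally, $f\ge f(x_k)-d_k$ on $[x_k,x_{k+1}]$ and $f\ge f(0)$ on the negative axis, so $f$ is bounded below. ∎

### E.2 Proof of Theorem 4

**The function.** Set
$$n=\Big\lfloor\frac{10^{-7}}{w+\sqrt\rho}\Big\rfloor,\qquad\gamma=\frac{10^4\sqrt\rho}n,\qquad\mu=\frac\gamma{\eta c}.$$
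Taking $a_0$ small makes $n$ as large as we need and ensures $c_k\in[c/3,3c]$. We have
$$wn\le10^{-7},\quad\rho n^2\le10^{-14},\quad\gamma n^2\le10^{-3},\quad\gamma^2n^2=10^8\rho,\quad\eta\mu\ge10^{11}.\tag{9}$$

The variables are $s\in\mathbb R$ and a square-summable family $y_j\in\mathbb R^2$, $j\in\mathbb Z$. We use four ingredients.

- Let $e(s)=(\cos s,\sin s)$.
- Let $\chi(u)=\cos^2(\pi u/2)$ on $[-1,1]$ and zero elsewhere, and put $\chi_j(s)=\chi(\frac s{2\pi n}-j)$. These functions sum to one, at most two are non-zero at any point, and $|\chi_j'|\le\frac1{4n}$.
- Let $\psi:\mathbb R\to[-2,2]$ be a fixed smooth function with bounded first and second derivatives that equals the identity on $[-1,1]$. We apply it entrywise.
- Let $\Phi'=-5$ on $(-\infty,0]$ and $\Phi'=1/(\eta\mu)$ on $[1,\infty)$, with linear interpolation between.

Define
$$f(s,y)=\mu\Big[\Phi(s)+\sum_j\chi_j(s)\langle e(s),\psi(y_j)\rangle\Big].$$
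The sum is at most $3$ in absolute value, so $f$ is bounded below. Locally the sum has at most three terms, each with a uniformly Lipschitz gradient. Hence $f$ is $C\mu$-smooth, and the hypothesis on $\eta$ gives $C\mu\le L$ when $K$ is large.

Write $F_k$ for the $s$-derivative of the sum at $x_k=(s_k,y_k)$. Then $|F_k|\le4$.

**The recursion.** Unrolling SPA gives
$$x_k=x_0-\sum_{l<k}A_{kl}\nabla f(x_l),\qquad A_{kl}=\eta_l\Big(1-\prod_{i=l+1}^k(1-c_i)\Big).$$
Since $cn\le1$,
$$\frac{\gamma(k-l)}{12}\le\mu A_{kl}\le6\gamma(k-l)\qquad\text{for }0<k-l\le3n.\tag{10}$$

Let $u_k$ be the $s$-coordinate of $z_{k+1}-x_k$, so that $u_k=(1-c_k)u_{k-1}-\eta_k\partial_sf(x_k)$ with $u_{-1}=0$. Put $v_k=\hat c_{k+1}u_k$. The actual step $d_k=s_{k+1}-s_k=c_{k+1}u_k$ satisfies $|d_k-v_k|\le w|v_k|$. If $v_{k-1}\ge0$, then
$$v_k\ge(1-3\rho)v_{k-1}-4\rho-\gamma_kF_k,\qquad\gamma_k=\hat c_{k+1}\eta_k\mu\in[\gamma/4,4\gamma].\tag{11}$$

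**The run-up.** Let $k_0=\lceil1/c\rceil+6n$, and start from $y=0$ and $s_0=-162\eta\mu k_0$. In the region $s\le0$ we have $-9\mu\le\partial_sf\le-\mu$. While the iterates remain there, this gives $0<d_k\le162\eta\mu$. Hence $s_k\le0$ for all $k\le k_0$. For $k_0-6n\le k\le k_0$,
$$v_k\ge\frac c2\cdot\frac{\eta\mu}2\cdot\frac{1-(1-3c)^{k+1}}{3c}\ge7.$$

**The drag force.** Call an index $k$ *fast* if all earlier steps are positive and the last $3n$ of them are at least $5$.

Suppose that $k$ is fast and that $s_k$ lies in the support of $\chi_j$. This support has length $4\pi n<15n$, so $y_j$ receives no gradient up to step $k-3n$. By (10) and induction over the following steps, $\|y_j\|\le36\gamma n^2<1$ up to step $k$. Thus $\psi$ acts as the identity, and
$$y_{j,k}=-\mu\sum_{l=k-3n}^{k-1}A_{kl}\,\chi_j(s_l)\,e(s_l).$$
Let $\Gamma_{kl}=\sum_j\chi_j(s_k)\chi_j(s_l)\ge0$. Since $\langle e'(s_k),e(s_l)\rangle=-\sin(s_k-s_l)$, every fast index satisfies
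$$F_k\le\mu\sum_{l=k-3n}^{k-1}A_{kl}\Gamma_{kl}\sin(s_k-s_l)+18\gamma n,\qquad|F_k|\le54\gamma n^2.\tag{12}$$

**The speed barrier.** We claim that $v_k\ge2\pi-\frac1{4n}$ for all $k\ge k_0$. Suppose that $k>k_0$ is the first index at which this fails. Then every index in $[k-3n,k]$ is fast.

By (11) and (12), at each of these indices $\min(v,7)$ decreases by at most $25\rho+216\gamma^2n^2$. By (9), the total decrease over $3n$ steps is at most $\frac1{16n}$. Therefore, for $k-3n\le l<k$,
$$-\frac1{4n}\le v_l-2\pi\le-\frac3{16n}.$$
Since $|d_l-v_l|\le2\pi w\le\frac1{16n}$, it follows that
$$-\frac5{16n}\le d_l-2\pi\le-\frac1{8n}.$$

Write $i=k-l$. Then $s_k-s_l-2\pi i\in[-1,-\frac i{8n}]$, and so $\sin(s_k-s_l)\le-\frac i{10n}$. Every summand in (12) is thus non-positive. For $i\le n/7$ we also have $\Gamma_{kl}\ge\frac12-\frac{2\pi i}{4n}\ge\frac14$. Using (10), for large $n$,
$$F_k\le-\frac\gamma{480n}\sum_{i\le n/7}i^2+18\gamma n\le-10^{-6}\gamma n^2.$$
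As $v_{k-1}\le7$, equations (11) and (9) give
$$v_k\ge v_{k-1}-25\rho+\tfrac14\cdot10^{-6}\gamma^2n^2=v_{k-1}.$$
This contradicts the choice of $k$ and proves the claim.

**Divergence.** By the claim, every index after $k_0$ is fast. Hence $s_k\to\infty$ and $f(x_k)\ge\mu(\Phi(s_k)-3)\to\infty$. For $k\le k_0$ we have $|\partial_sf(x_k)|\ge\mu$, and for $k>k_0$,
$$\|\nabla_yf(x_k)\|^2=\mu^2\sum_j\chi_j(s_k)^2\ge\mu^2/2.$$
Neither $f$ nor $x_0$ depends on the sequences $(\eta_k,c_k,\hat c_k)$, which completes the proof. ∎
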